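\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parametrized Acceleration Beyond Quadratics:\\ Exact Rates for a Mis-specified Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Belkin showed that momentum methods run with a guessed condition number still converge exponentially on least squares problems, at rates given by explicit polynomials. We prove such a theorem for all smooth strongly convex functions. For the information-theoretic exact method of Taylor and Drori, we determine the exact worst case for every guess, every true condition number and every number of iterations. It is a single value of the residual polynomial of the method. When the guess is too small, this value is strictly below the error that Nesterov's method makes on quadratics alone. With a suitable parameter, the method also attains the fastest rate of Liu and Belkin on the whole function class, at every condition number for which any deterministic first-order method can do so. Finally, we determine exactly when Nesterov's method itself keeps its quadratic rate.
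\end{abstract}

\section{Introduction}
Momentum reduces the cost of minimizing a smooth strongly convex function from order $\kappa$ to order $\sqrt\kappa$ gradient evaluations per digit, where $\kappa$ is the condition number. The coefficients that achieve this depend on $\kappa$, so in practice they are computed from a guess $\hat\kappa$. A guess that is too large is covered by the classical theory, because the objective still belongs to the class for which the method was tuned. A guess that is too small is not. Yet this is the error one makes by estimating $\kappa$ from observed curvature.

Liu and Belkin~\cite{LB} studied this situation for the Chebyshev method, the second-order Richardson method (SOR, or heavy ball) and Nesterov's accelerated gradient descent (AGD). Their main result is that, on a quadratic objective, all three converge exponentially in the eigenspaces missed by the guess, and do so faster than gradient descent. Their analysis is exact at every iteration, because the error is a polynomial in the Hessian applied to the initial error.

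For other objectives there is no such representation, and quadratics can be misleading. The heavy ball method may cycle~\cite{LRP,GTD}, and even correctly tuned AGD is slower than quadratics predict~\cite{PS}. Two recent papers come closest to our question. Li and Wang~\cite{LW} prove exponential convergence of AGD for every constant momentum, also for composite objectives, through an upper bound on the contraction factor. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT}, extending~\cite{PS}, characterize the asymptotic rate of constant-coefficient methods by a feasibility problem over mixtures of spirals. They evaluate this rate to leading order in $\kappa^{-1/2}$ for a large family of momentum methods. Neither result gives the exact error after finitely many steps. That error is known for the information-theoretic exact method (ITEM) of Taylor and Drori~\cite{TD}, but their analysis requires $\hat\kappa\ge\kappa$.

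Our goal is a theory that is as exact as that of~\cite{LB}, allows any guess, and holds for every smooth strongly convex function. As in~\cite{LB}, the smoothness constant is known and the guess is an input. Restart schemes that monitor their own progress reach the order $\sqrt\kappa$, up to logarithmic overhead, without a guess~\cite{Nes13,RG}. They address a different question, and we do not claim to improve on them.

\medskip\noindent{\bf Our Contribution.}
\begin{itemize}
\item We find the exact worst case of ITEM for all $\hat\kappa$, all $\kappa$ and all iteration counts (Theorem~\ref{thm:main}). It is attained by a one-dimensional quadratic. The new case is $\hat\kappa<\kappa$, where the guess may even change at every step.
\item For $\hat\kappa<\kappa$ this worst case is at most $2r^k$, with an explicit and sharp $r<1$ (Theorem~\ref{thm:rate}). At every iteration it is strictly below the value obtained in~\cite{LB} for AGD on quadratics (Theorem~\ref{thm:comp}). The Chebyshev and SOR rate of~\cite{LB} is matched or beaten whenever the oracle lower bound permits (Theorem~\ref{thm:cheb}).
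\item We give an explicit necessary and sufficient condition, at finite condition numbers, under which the AGD rate of~\cite{LB} holds for AGD itself on the whole class (Theorem~\ref{thm:agd}).
\end{itemize}

\noindent{\bf Organization.} Sections~\ref{sec:pre} and~\ref{sec:methods} fix the notation and the algorithms. Section~\ref{sec:spec} describes the polynomials of ITEM, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:rates} derives rates and compares the methods. All proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:pre}
We minimize a function $f$ on a real Hilbert space. The smoothness constant $\beta$ is fixed. Following~\cite{LB}, we encode the true and the guessed condition numbers as
\[
\mu=1-1/\kappa\in[0,1],\qquad \rho=1-1/\hat\kappa\in(0,1).
\]
For a quadratic, $\mu$ is the top of the spectrum of $B=I-\nabla^2f/\beta$. The guess is too small exactly when $\mu>\rho$. This range is called the \emph{non-strongly convex regime} in~\cite{LB}. We also write
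\[
\tau=\sqrt{1-\rho},\qquad m=\frac{1-\tau}{1+\tau}.
\]

\begin{defi}[Function Class]
$\F_\mu$ is the class of $\beta$-smooth, $(1-\mu)\beta$-strongly convex functions that have a minimizer $w^*$. These classes increase with $\mu$, and $\F_1$ imposes no bound on the condition number.
\end{defi}

\begin{defi}[Worst Case Factor]
For a method with outputs $w_k$, let $\mathrm{Wc}_k(\mu)$ be the supremum of $\|w_k-w^*\|/\|w_0-w^*\|$ over all Hilbert spaces, all $f\in\F_\mu$ and all $w_0\ne w^*$.
\end{defi}

We use two known results.

\begin{prop}[{\cite[Theorem 2.1.5]{Nes04}}]\label{prop:coco}
If $\psi$ is convex and $\ell$-smooth, then for all $u,v$,
\[
\psi(u)\ge\psi(v)+\ip{\nabla\psi(v)}{u-v}+\tfrac1{2\ell}\|\nabla\psi(u)-\nabla\psi(v)\|^2 .
\]
\end{prop}

\begin{prop}[{\cite[Corollary 3]{DT}}]\label{prop:lower}
Let $0<\mu<1$. Every deterministic method making $k$ calls to a first-order oracle, even one that knows $\mu$, has
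$\mathrm{Wc}_k(\mu)\ge(1-\mu)^{1/4}(1-\sqrt{1-\mu})^k$.
\end{prop}

\section{Parametrized Momentum Methods}\label{sec:methods}
\noindent{\bf Nesterov's AGD.} Starting from $x_{-1}=x_0=w_0$, this method sets
\begin{equation}\label{eq:agd}
u_k=(1+m)x_{k-1}-mx_{k-2},\qquad x_k=u_k-\tfrac1\beta\nabla f(u_k),
\end{equation}
and outputs $w_k=x_k$. On a quadratic its error is $N_k(B)(w_0-w^*)$, where
\begin{equation}\label{eq:N}
N_0=1,\qquad N_1(\mu)=\mu,\qquad N_{k+1}=\mu\big((1+m)N_k-mN_{k-1}\big).
\end{equation}

\noindent{\bf SOR and Chebyshev Methods.} SOR is the heavy ball method with step size $\gamma/\beta$ and momentum $\gamma-1$, where $\gamma=2/(1+\sqrt{1-\rho^2})$. The Chebyshev method replaces $\gamma$ by a sequence converging to it.

\begin{prop}[{\cite[Theorems 2, 8 and 9]{LB}}]\label{prop:LB}
Consider an eigenspace of $B$ with eigenvalue $\mu\in(\rho,1)$. Each of the three methods multiplies the error in this space by a factor in $(0,\mu^k]$. The $k$-th root of the factor tends to $r_N(\mu)$ for AGD, and to $r_C(\mu)$ for SOR and Chebyshev, where
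\[
r_N(\mu)=\frac{\mu+\sqrt{\mu^2-\mu\rho}}{1+\tau},\qquad
r_C(\mu)=\frac{\mu+\sqrt{\mu^2-\rho^2}}{1+\sqrt{1-\rho^2}} .
\]
\end{prop}

In the notation of~\cite{LB}, $r_N=\sqrt\mu\,e^{\Psi-\Lambda}$ and $r_C=e^{\Theta-\Delta}$. They are the larger roots of $x^2-\mu(1+m)x+\mu m$ and $x^2-\gamma\mu x+\gamma-1$, respectively.

\medskip\noindent{\bf Parametrized ITEM.} Choose any $\rho_1,\rho_2,\ldots\in(0,1)$. Put $s_0=1$, $A_0=0$ and
\begin{equation}\label{eq:coef}
t_k=s_{k-1}+\sqrt{s_{k-1}^2+A_{k-1}},\qquad A_k=\frac{t_k^2}{\rho_k},\qquad s_k=s_{k-1}+\Big(\frac1{\rho_k}-1\Big)t_k .
\end{equation}
Starting from $x_0=w_0$, iterate
\begin{subequations}\label{eq:item}
\begin{align}
u_k&=\big(A_{k-1}x_{k-1}+2t_ks_{k-1}w_{k-1}\big)/t_k^2,\\
x_k&=u_k-\tfrac1\beta\nabla f(u_k),\\
w_k&=\big(s_{k-1}w_{k-1}+t_k(x_k/\rho_k-u_k)\big)/s_k .
\end{align}
\end{subequations}
Since $t_k^2=A_{k-1}+2t_ks_{k-1}$, the point $u_k$ is a convex combination of $x_{k-1}$ and $w_{k-1}$. Like AGD, the method keeps two vectors between steps and evaluates one gradient per step.

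\begin{remark}
For $\rho_k\equiv\rho$, Eq.~\eqref{eq:item} is the method of Taylor and Drori~\cite{TD} tuned for $\hat\kappa$, in different notation. Its limit as $k\to\infty$ is the triple momentum method~\cite{VFL}, just as SOR is the limit of the Chebyshev method. We take $\rho_k\equiv\rho$ unless stated otherwise.
\end{remark}

\section{Spectral-level Representation}\label{sec:spec}
On a quadratic, Eq.~\eqref{eq:item} gives $w_k-w^*=E_k(B)(w_0-w^*)$ for a polynomial $E_k$ with $E_k(1)=1$. This defines $E_k$ for any sequence of parameters. For a constant parameter it can be computed as follows.

\begin{thm}[Recurrence for $E_k$]\label{thm:poly}
Let $h_k=1+s_k/s_{k+1}$ for $k\ge0$. Let $m_0=0$, and $m_k=t_ks_{k-1}/(\rho\,t_{k+1}s_{k+1})$ for $k\ge1$. With $E_{-1}=E_0=1$,
\begin{equation}\label{eq:E}
E_{k+1}(\mu)=\big(1-h_k(1-\mu)\big)E_k(\mu)+m_k\,\mu\,\big(E_k(\mu)-E_{k-1}(\mu)\big).
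\end{equation}
Moreover $E_k(\rho)=|E_k(0)|=1/s_k$.
\end{thm}

\section{Analysis Beyond Quadratic Objectives}\label{sec:main}
Quadratics give the lower bound $\mathrm{Wc}_k(\mu)\ge\max_{[0,\mu]}|E_k|$. Our main theorem says that no other objective is worse, however wrong the guess is.

\begin{thm}[Exact worst case]\label{thm:main}
Consider parametrized ITEM and any $k\ge1$.
\begin{enumerate}
\item[(a)] If $\rho_k\equiv\rho$, then for every $\mu\in[0,1]$,
\[
\mathrm{Wc}_k(\mu)=E_k\big(\max\{\mu,\rho\}\big).
\]
\item[(b)] For arbitrary parameters with $\rho_1,\dots,\rho_k\le\mu\le1$, we have $\mathrm{Wc}_k(\mu)=E_k(\mu)\le\mu^k$.
\end{enumerate}
In both cases the supremum is attained by a quadratic function of one variable.
\end{thm}

The case $\mu\le\rho$ of part (a) is due to Taylor and Drori~\cite{TD}. At $\mu=\rho$, no deterministic first-order method has a smaller worst case~\cite{DT}. Their potential function is built from inequalities that need not hold when $\mu>\rho$.

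We construct a different potential for each horizon $k$. Its weights come from running the method forward on the extremal quadratic and running the adjoint recursion backward. Both runs are nonnegative and monotone, and this makes the potential decrease. At $\mu=\rho$ it reduces to the potential of~\cite{TD}. Certifying a bound by a weighted sum of interpolation inequalities is the approach of performance estimation~\cite{DTe,THG}. Factoring out a positive solution is the classical ground state substitution.

\begin{remark}
Part (b) can be applied to each run separately. It therefore covers parameters chosen online, with $E_k$ formed from the values actually used. For example, every observed ratio $\|x_i-x_j\|/\|u_i-u_j\|$ is at most $\mu$, so any such ratio in $(0,1)$ is an admissible parameter.
\end{remark}

\noindent{\bf Unbounded condition number.} At $\mu=1$ the theorem says that $\|w_k-w^*\|\le\|w_0-w^*\|$. The slope of the same polynomial then controls the excess risk.

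\begin{corollary}\label{cor:convex}
For every $f\in\F_1$ and $k\ge1$,
\[
f(x_k)-f(w^*)\le\frac{\beta\|w_0-w^*\|^2}{2E_k'(1)},\qquad\text{and}\qquad E_k'(1)\ge\sum_{j=1}^k\frac{1-m^j}{1-m}.
\]
\end{corollary}
The last sum has order $\min\{k^2,k\sqrt{\hat\kappa}\}$.

\section{Convergence with a Mis-specified Parameter}\label{sec:rates}
\subsection{Rates in the Non-strongly Convex Regime}
For $\mu\in[\rho,1)$, let $r_E(\mu)$ be the larger root of
\begin{equation}\label{eq:phi}
\phi_\mu(x)=(x-m\mu)(x-1+\tau)-\frac{2(\mu-\rho)}{1+\tau}\,x .
\end{equation}
In particular $r_E(\rho)=1-\tau$.

\begin{thm}[Exponential convergence]\label{thm:rate}
Let $\mu\in[\rho,1)$. For every $f\in\F_\mu$ and every $k$, parametrized ITEM satisfies
\[
\|w_k-w^*\|\le2\,r_E(\mu)^k\,\|w_0-w^*\| .
\]
The rate is exact, in that $\mathrm{Wc}_{k+1}(\mu)/\mathrm{Wc}_k(\mu)\to r_E(\mu)$. Furthermore,
\[
\frac23\,\frac{\sqrt{\hat\kappa}}{\kappa}\le1-r_E(\mu)\le\frac{\sqrt{\hat\kappa}}{\kappa}.
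\]
\end{thm}

A guess that is too small thus still gains a factor of order $\sqrt{\hat\kappa}$ over gradient descent. The constant in front does not depend on either condition number.

\medskip\noindent{\bf Comparison of algorithms.} We first compare with AGD at the same parameter.

\begin{thm}[Comparison with AGD]\label{thm:comp}
For every $\mu\in[\rho,1)$ and $k\ge1$, we have $0<E_k(\mu)<N_k(\mu)$.
\end{thm}

By Theorem~\ref{thm:main}, the worst case of ITEM over all of $\F_\mu$ is therefore smaller than the worst case of AGD over the quadratics in $\F_\mu$, at every iteration.

\subsection{Choosing the Acceleration Parameter}
The rate $r_C$ cannot hold on $\F_\mu$ for every $\mu$, because for some $\mu$ it would contradict Proposition~\ref{prop:lower}. The next theorem shows that this is the only obstruction. A single choice of parameter, independent of $\mu$, covers all remaining cases.

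\begin{thm}[Optimal extension of the Chebyshev and SOR rate]\label{thm:cheb}
Let $\gamma$ and $r_C$ correspond to a parameter $\rho_0\in(0,1)$. Define $q\in(0,1)$ and $\rho$ by
\[
\frac{q^2}{1+q-q^2}=\gamma-1,\qquad \rho=1-(1-q)^2 .
\]
Then $\rho>\rho_0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\mu\in[\rho,1)$, ITEM with parameter $\rho$ has $r_E(\mu)\le r_C(\mu)$, with strict inequality for $\mu>\rho$. In particular $\mathrm{Wc}_k(\mu)\le2r_C(\mu)^k$.
\item[(b)] If $\mu\in[\rho_0,\rho)$, every deterministic first-order method has $\liminf_k\mathrm{Wc}_k(\mu)^{1/k}>r_C(\mu)$.
\end{enumerate}
\end{thm}

The excluded window is narrow. As $\rho_0\to1$, the ratio of the condition numbers at its two ends tends to $9/8$.

\subsection{Discussion on Nesterov's AGD}
One may ask whether AGD already keeps the rate $r_N$ on the whole class. It does so exactly when the true condition number is far enough above the guess.

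\begin{thm}[Threshold for AGD]\label{thm:agd}
Let $\mu\in[\rho,1)$ and $r=r_N(\mu)$.
\begin{enumerate}
\item[(a)] If $r(1+r)\ge2(1-\tau)$, then AGD has $\mathrm{Wc}_k(\mu)\le Cr^k$, with $C$ depending only on $\mu$ and $\rho$.
\item[(b)] Otherwise there are $\tilde r>r$, a function $f\in\F_\mu$ on $\mathbb R^2$ and a point $w_0\neq w^*$ such that $\|w_k-w^*\|=\tilde r^{\,k}\|w_0-w^*\|$ for all $k$.
\end{enumerate}
\end{thm}

\begin{remark}
At the threshold, $\kappa/\hat\kappa=(3-r)(2+r)^2/(4(3+r))$, which tends to $9/8$ as $\hat\kappa\to\infty$. This limit agrees with the leading-order formula of~\cite{PT} and with the continuous-time analysis of~\cite{ADR}. Theorem~\ref{thm:agd} can be read as a closed-form solution of one case of the criterion in~\cite{PT}. Our proof is direct, but its two tools, comparison of consecutive iterates and spiral trajectories, come from~\cite{Gan,PS,PT}.
\end{remark}

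\appendix
\section{Appendix: Proof of Theorems}
After scaling and translating, we assume $\beta=1$, $w^*=0$ and $f(0)=0$. Then $f\in\F_\mu$ means that $\psi=\frac12\|\cdot\|^2-f$ is convex and $\mu$-smooth. In both AGD and ITEM, $x_k=\nabla\psi(u_k)$. For $\mu\in(0,1]$ and $k\ge1$, define
\[
g_k=u_k-x_k/\mu,\qquad G_k=\ip{u_k}{x_k}-\psi(u_k)-\frac{\|x_k\|^2}{2\mu}.
\]
The first lemma is the conjugate form of the interpolation inequalities of~\cite{THG}.

\begin{lemma}\label{lem:interp}
If $f\in\F_\mu$, then $G_k\le G_j+\ip{g_k}{x_k-x_j}$ and $0\le G_k\le\ip{g_k}{x_k}$ for all $j,k\ge1$.
\end{lemma}
\begin{proof}
Expanding the definitions,
\[
G_j-G_k+\ip{g_k}{x_k-x_j}=\psi(u_k)-\psi(u_j)-\ip{x_j}{u_k-u_j}-\frac{\|x_k-x_j\|^2}{2\mu}.
\]
This is nonnegative by Proposition~\ref{prop:coco}. At the minimizer, $u$, $x$, $g$ and $G$ all vanish. Taking it as either of the two points gives the other inequalities.
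\end{proof}

For ITEM with $\rho_k\le\mu$, set
\[
z_k=s_kw_k,\qquad y_k=A_kx_k,\qquad \theta_k=\frac{1-\rho_k/\mu}{t_k^2}.
\]
Thus $z_0=w_0$, $y_0=0$ and $0\le t_k^2\theta_k<1$. The update of $w_k$ reads $z_k-z_{k-1}=t_k(x_k/\rho_k-u_k)$. Substituting first $u_k=g_k+x_k/\mu$, and then $t_k^2u_k=y_{k-1}+2t_kz_{k-1}$, gives
\begin{equation}\label{eq:sys}
z_k-z_{k-1}=t_k(\theta_ky_k-g_k),\qquad y_k-y_{k-1}=t_k(z_{k-1}+z_k).
\end{equation}
The \emph{reference run} is the run on $f(w)=\frac{1-\mu}2w^2$, $w\in\mathbb R$, from $w_0=1$. We mark its variables with a bar. It has $\bar g_k=0$ and $\bar w_k=E_k(\mu)$.

\begin{lemma}\label{lem:ref}
If $\rho_1,\dots,\rho_k\le\mu\le1$ and $k\ge1$, then $\bar y_k>0$, $\bar z_k\ge\bar z_{k-1}\ge1$ and $0<\bar w_k\le\bar x_k\le\mu\bar x_{k-1}$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:sys}, $(1-t_k^2\theta_k)\bar y_k=\bar y_{k-1}+2t_k\bar z_{k-1}$ and $\bar z_k=\bar z_{k-1}+t_k\theta_k\bar y_k$. Induction gives the first two claims, and hence $\bar w_k>0$.

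Suppose $\bar w_{k-1}\le\bar x_{k-1}$, which holds for $k=1$. Then $\bar w_{k-1}\le\bar u_k\le\bar x_{k-1}$, so $\bar x_k=\mu\bar u_k\le\mu\bar x_{k-1}$. Also
\[
s_k(\bar w_k-\bar x_k)=s_{k-1}(\bar w_{k-1}-\bar x_k)-t_k(\bar u_k-\bar x_k)\le(s_{k-1}-t_k)(\bar u_k-\bar x_k)\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coef}
Let $\rho_k\equiv\rho$, and define $\nu_k$ by $t_{k+1}=s_k(1+\nu_k)$. For $k\ge0$,
\[
1-\tau<\frac{s_k}{s_{k+1}}<1,\qquad 1+\nu_k\le(1+\tau)\nu_{k+1},\qquad s_k\ge\tfrac12(1-\tau)^{-k}.
\]
Moreover $s_k/s_{k+1}\to1-\tau$, $h_k\to h:=2-\tau$ and $m_k\to m_\infty:=m(1-\tau)$.
\end{lemma}
\begin{proof}
Put $\sigma=\tau^2/\rho$. Eq.~\eqref{eq:coef} gives $s_k-s_{k-1}=\sigma t_k$ and $A_k-A_{k-1}=t_k(s_{k-1}+s_k)$, so $s_k^2=1+\sigma A_k$. It follows that
\[
\nu_k^2=1+\frac{A_k}{s_k^2}=\frac{1-\rho/s_k^2}{\tau^2},\qquad \frac{s_{k+1}}{s_k}=\frac{1+\tau^2\nu_k}{\rho}.
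\]
Hence $s_k\to\infty$, $\nu_k<1/\tau$ and $\nu_k\to1/\tau$. This proves the bounds on $s_k/s_{k+1}$ and the three limits.

Next, $s_{k+1}^2\nu_{k+1}^2=1+A_{k+1}/\rho\ge t_{k+1}^2/\rho^2$. Therefore $\nu_{k+1}\ge(1+\nu_k)/(1+\tau^2\nu_k)$, which gives the second claim. It also gives
\[
s_{k+1}(1+\tau\nu_{k+1})\ge\frac{s_k}{\rho}\big(1+\tau^2\nu_k+\tau+\tau\nu_k\big)=\frac{s_k(1+\tau\nu_k)}{1-\tau}.
\]
Iterating and using $1+\tau\nu_k<2$ proves the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
Both sides of Eq.~\eqref{eq:E} are polynomials, so it suffices to consider $\mu\in[\rho,1]$. Put $t_0=0$. By Eq.~\eqref{eq:sys}, $t_k(\bar z_k-\bar z_{k-1})=(1-\rho/\mu)\bar y_k$. Subtract two consecutive instances and use the second relation in Eq.~\eqref{eq:sys}. This gives
\[
\bar z_{k+1}+\bar z_k=\frac\mu\rho\Big[2\bar z_k+\frac{t_k}{t_{k+1}}(\bar z_k-\bar z_{k-1})\Big].
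\]
Dividing by $s_{k+1}$, we get $E_{k+1}=(1-h_k)E_k+\mu(C_kE_k-m_kE_{k-1})$ with $C_k$ independent of $\mu$. Setting $\mu=1$ shows that $C_k=h_k+m_k$, which is Eq.~\eqref{eq:E}.

At $\mu=\rho$ we have $\theta_k=0$, so $\bar z_k=1$. At $\mu=0$ we have $x_k=0$ for $k\ge1$, and Eq.~\eqref{eq:item} gives $s_kw_k=-s_{k-1}w_{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We first prove (b), for a fixed horizon $K$. The reference run and Lemma~\ref{lem:ref} give $\mathrm{Wc}_K(\mu)\ge E_K(\mu)$ and $0<E_K(\mu)\le\mu^K$. It remains to prove the upper bound for an arbitrary $f\in\F_\mu$.

\medskip\noindent{\it Step 1. The adjoint run.}
Set $p_K=1/\bar z_K$ and $n_K=0$. For $k=K,\dots,1$, define
\[
n_{k-1}=\frac{n_k+t_k\theta_kp_k}{1-t_k^2\theta_k},\qquad p_{k-1}=p_k+2t_kn_{k-1},\qquad b_k=\frac{t_k}2(p_{k-1}+p_k).
\]
Then $n_k\ge0$ and $p_0\ge p_1\ge\dots\ge p_K>0$. The definitions also give
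\[
b_k/t_k=p_k+t_kn_{k-1}=p_{k-1}-t_kn_{k-1},\qquad n_{k-1}-n_k=\theta_kb_k .
\]
Let $W_k=p_kz_k+n_ky_k$. For every solution of Eq.~\eqref{eq:sys},
\begin{align}
W_k-W_{k-1}&=p_kz_k-p_{k-1}z_{k-1}+t_kn_{k-1}(z_{k-1}+z_k)-\theta_kb_ky_k\nonumber\\
&=\frac{b_k}{t_k}(z_k-z_{k-1})-\theta_kb_ky_k=-b_kg_k.\label{eq:W}
\end{align}
On the reference run this says that $p_k\bar z_k+n_k\bar y_k=1$ for all $k$. In particular $p_0=1$.

\medskip\noindent{\it Step 2. The quadratic part of the potential.}
Put $c_0=1$ and $d_0=e_0=0$. For $1\le k\le K$, put
\[
c_k=\frac{2}{\bar y_k}\sum_{j=1}^kb_j=\frac{\sum_{j\le k}t_j(p_{j-1}+p_j)}{\sum_{j\le k}t_j(\bar z_{j-1}+\bar z_j)},\qquad
d_k=\frac{c_k\bar z_k-p_k}{\bar y_k},\qquad e_k=\frac{n_k+d_k\bar z_k}{\bar y_k}.
\]
Since $p_j$ is nonincreasing and $\bar z_j$ is nondecreasing, $c_k\ge p_k/\bar z_k$. Hence $d_k,e_k\ge0$. Define
\[
Q_k=c_k\|z_k\|^2-2d_k\ip{z_k}{y_k}+e_k\|y_k\|^2 .
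\]
For $k\ge1$ we have $c_k\bar z_k-d_k\bar y_k=p_k$ and $e_k\bar y_k-d_k\bar z_k=n_k$. So, for any vector $v$, the bilinear form of $Q_k$ pairs $(\bar z_kv,\bar y_kv)$ with $(z_k,y_k)$ to give $\ip v{W_k}$. This also holds for $k=0$, because $y_0=0$.

At the two ends, $Q_0=\|w_0\|^2$, while $n_K=0$ and $p_K\bar z_K=1$ give
\begin{equation}\label{eq:QK}
Q_K=p_K^2\|z_K\|^2+\Big(c_K-\frac{p_K}{\bar z_K}\Big)\Big\|z_K-\frac{\bar z_K}{\bar y_K}y_K\Big\|^2\ge\frac{\|w_K\|^2}{E_K(\mu)^2}.
\end{equation}

\noindent{\it Step 3. The one-step inequality.} We claim that
\begin{equation}\label{eq:D}
D_k:=Q_{k-1}-Q_k-\ip{g_k}{c_ky_k-c_{k-1}y_{k-1}}\ge0 .
\end{equation}
Regard $D_k$ as a quadratic form on the linear space of all tuples $(z_{k-1},y_{k-1},z_k,y_k,g_k)$ satisfying Eq.~\eqref{eq:sys}, with $y_0=0$ if $k=1$. For any vector $v$, this space contains $(\bar z_{k-1}v,\bar y_{k-1}v,\bar z_kv,\bar y_kv,0)$. By Step 2 and Eq.~\eqref{eq:W}, the bilinear form of $D_k$ pairs this tuple with an arbitrary one to give
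\[
\ip v{W_{k-1}-W_k}-\tfrac12(c_k\bar y_k-c_{k-1}\bar y_{k-1})\ip v{g_k}=b_k\ip v{g_k}-b_k\ip v{g_k}=0 .
\]
Subtracting such a tuple therefore leaves $D_k$ unchanged. Taking $v=y_k/\bar y_k$, we may assume $y_k=0$.

Write $t=t_k$, $d=d_{k-1}$, $e=e_{k-1}$ and $S=z_{k-1}+z_k$. Eq.~\eqref{eq:sys} now gives $y_{k-1}=-tS$ and $g_k=(z_{k-1}-z_k)/t$. Hence
\begin{equation}\label{eq:D2}
D_k=(c_{k-1}-c_k)\|z_k\|^2-2dt\ip{z_k}{S}+(2dt+et^2)\|S\|^2 .
\end{equation}
Because $p_k/\bar z_k\le p_{k-1}/\bar z_{k-1}$,
\begin{align}
(c_{k-1}-c_k)\bar y_k&=t\big[c_{k-1}(\bar z_{k-1}+\bar z_k)-p_{k-1}-p_k\big]\nonumber\\
&\ge(\bar y_k-\bar y_{k-1})\Big(c_{k-1}-\frac{p_{k-1}}{\bar z_{k-1}}\Big)\ge0.\label{eq:c}
\end{align}
This settles $k=1$, where $d=e=0$.

For $k\ge2$, let $\ell=\bar y_{k-1}/\bar z_{k-1}>0$. Then $c_{k-1}-p_{k-1}/\bar z_{k-1}=d\ell$ and $e\ge d/\ell$. Also $\bar y_k-\bar y_{k-1}\ge2t\bar z_{k-1}$, so $(\bar y_k-\bar y_{k-1})/\bar y_k\ge2t/(\ell+2t)$. By Eq.~\eqref{eq:c},
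\[
(c_{k-1}-c_k)(2dt+et^2)\ge\frac{2td\ell}{\ell+2t}\cdot\frac{dt(2\ell+t)}{\ell}=d^2t^2\,\frac{4\ell+2t}{\ell+2t}\ge d^2t^2 .
\]
The form in Eq.~\eqref{eq:D2} thus has nonnegative diagonal entries and nonnegative determinant. This proves Eq.~\eqref{eq:D}.

\medskip\noindent{\it Step 4. Summation.}
Let $a_k=c_kA_k$, and put $G_0=0$. Then $a_0=0$ and $a_k=2\sum_{j\le k}b_j/\bar x_k$. By Lemma~\ref{lem:ref}, $a_k$ is nondecreasing. Take the two upper bounds on $G_k$ in Lemma~\ref{lem:interp}, with $j=k-1$, and add them with weights $a_{k-1}$ and $a_k-a_{k-1}$. For $k=1$ only the second is needed. Together with Eq.~\eqref{eq:D}, this gives
\[
a_kG_k-a_{k-1}G_{k-1}\le\ip{g_k}{c_ky_k-c_{k-1}y_{k-1}}\le Q_{k-1}-Q_k .
\]
Summing over $k$ and using Eq.~\eqref{eq:QK},
\begin{equation}\label{eq:final}
a_KG_K+\frac{\|w_K\|^2}{E_K(\mu)^2}\le\|w_0\|^2 .
\end{equation}
Since $G_K\ge0$, part (b) follows.

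\medskip
Part (a) for $\mu\ge\rho$ is a special case of (b). For $\mu<\rho$, the inclusion $\F_\mu\subset\F_\rho$ gives $\mathrm{Wc}_k(\mu)\le E_k(\rho)$. The function $w^2/2\in\F_\mu$ attains this value, since $|E_k(0)|=E_k(\rho)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\begin{proof}
Take $\mu=1$ in the preceding proof. Then $g_k=\nabla f(u_k)$, and smoothness gives
\[
G_K=f(u_K)-\tfrac12\|\nabla f(u_K)\|^2\ge f(x_K).
\]
Since $\bar x_k=\bar w_k=1$, we have $a_K=2\sum_kb_k$. Summing Eq.~\eqref{eq:W} gives $w_K=w_0-\sum_kb_k\nabla f(u_k)$ for every $f\in\F_1$. Apply this to $f(w)=\varepsilon w^2/2$ and let $\varepsilon\to0$, to get $\sum_kb_k=E_K'(1)$. The first claim is now a consequence of Eq.~\eqref{eq:final}.

By Theorem~\ref{thm:comp}, whose proof does not use this corollary, $E_k\le N_k$ on $[\rho,1]$ with equality at $1$. So $E_k'(1)\ge N_k'(1)$. Differentiating Eq.~\eqref{eq:N} gives $N_j'(1)-N_{j-1}'(1)=1+m+\dots+m^{j-1}$.
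\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
{\it Step 1. The roots.} Since $h+m_\infty=1+2m$, Eq.~\eqref{eq:phi} can be rewritten as
\begin{equation}\label{eq:phi2}
\phi_\mu(x)=(x-1)(x-m_\infty\mu)+h(1-\mu)x .
\end{equation}
Thus $\phi_\mu(1)>0$. At $x=\mu/(1+\tau)$, Eq.~\eqref{eq:phi} gives $\phi_\mu(x)=-x(2-\tau)(\mu-\rho)/(1+\tau)\le0$. So the roots $r=r_E(\mu)$ and $r_-=m_\infty\mu/r$ are real, and
\begin{equation}\label{eq:roots}
0<r_-\le(1-\tau)^2<1-\tau\le\frac{\mu}{1+\tau}\le r<1 .
\end{equation}
We have $(1-r)(1-r_-)=\phi_\mu(1)=(2-\tau)(1-\mu)$. As $1-r_-\ge\tau(2-\tau)$, this gives $1-r\le(1-\mu)/\tau$. It also gives $r\le\mu$, so $r_-\ge m_\infty$ and
\[
1-r\ge\frac{(2-\tau)(1+\tau)}{\tau(3-\tau)}(1-\mu)\ge\frac{2(1-\mu)}{3\tau}.
\]
These are the stated bounds, because $(1-\mu)/\tau=\sqrt{\hat\kappa}/\kappa$.

\medskip\noindent{\it Step 2. The bound $E_k(\mu)\le2r^k$.}
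Let $\eta_k=1-E_k(\mu)/E_{k-1}(\mu)$, so that $\eta_0=0$. By Eq.~\eqref{eq:E},
\begin{equation}\label{eq:ric}
\eta_{k+1}=\mu m_k\frac{\eta_k}{1-\eta_k}+(1-\mu)h_k .
\end{equation}
Let $\hat\eta_k$ be the same sequence at $\mu=\rho$. For $k\ge1$ we have $\hat\eta_k=1-s_{k-1}/s_k\in(0,\tau)$. Since $\bar z_k$ is nondecreasing, $\eta_k\le\hat\eta_k$. Put
\[
a=\frac{1-r}\tau,\qquad a'=\frac{a\mu}{(1+\tau)r}.
\]
By Eq.~\eqref{eq:roots}, $0<a'\le a\le1$. The function $(1-x)/(1-ax)$ is then nonincreasing on $[0,\tau]$, so
\begin{equation}\label{eq:ratio}
\frac{1-\hat\eta_k}{1-a\hat\eta_k}\ge\frac{1-\tau}{r}.
\end{equation}
By Eq.~\eqref{eq:phi2}, the equation $\phi_\mu(r)=0$ reads $a\tau=a'(\tau-\tau^2h)+(1-\mu)h$. Equivalently, $1-\mu-a'\tau^2=(a-a')\tau/h$.

We show by induction that $\eta_k\ge a\hat\eta_k$. This is clear for $k=0$. If it holds for $k$, then Eq.~\eqref{eq:ratio}, together with Eq.~\eqref{eq:ric} at $\mu$ and at $\rho$, gives
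\begin{align*}
\eta_{k+1}&\ge a'\rho\,m_k\frac{\hat\eta_k}{1-\hat\eta_k}+(1-\mu)h_k
=a'(\hat\eta_{k+1}-\tau^2h_k)+(1-\mu)h_k\\
&=a'\hat\eta_{k+1}+(a-a')\tau\,h_k/h\ \ge\ a\hat\eta_{k+1}.
\end{align*}
The last step uses $h_k\ge h$ and $\tau\ge\hat\eta_{k+1}$. By Eq.~\eqref{eq:ratio} and Lemma~\ref{lem:coef},
\[
E_k(\mu)\le\prod_{j=1}^k(1-a\hat\eta_j)\le\Big(\frac r{1-\tau}\Big)^k\frac1{s_k}\le2r^k .
\]

\noindent{\it Step 3. Exactness.}
Let $\eta=\limsup_k\eta_k\le\tau$. Passing to the limit in Eq.~\eqref{eq:ric} gives $\eta\le\mu m_\infty\eta/(1-\eta)+(1-\mu)h$, that is, $\phi_\mu(1-\eta)\ge0$. Since $1-\eta\ge1-\tau>r_-$, we get $1-\eta\ge r$. Step 2 gives $\liminf_k\eta_k\ge a\tau=1-r$. Hence $\eta_k\to1-r$. Theorem~\ref{thm:main} transfers Steps 2 and 3 from $E_k(\mu)$ to $\mathrm{Wc}_k(\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}
\begin{proof}
All polynomials are evaluated at $\mu$. Let $\delta_k=E_{k-1}-E_k$. Eq.~\eqref{eq:E} reads
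\[
\delta_{k+1}=\mu m_k\delta_k+(1-\mu)h_kE_k,
\]
so $\delta_k\ge0$. Fix $k\ge1$. Since $\bar x_k\ge\bar w_k$, the update of $\bar w_k$ gives $s_kE_k\ge s_{k-1}E_{k-1}+t_k(1/\rho-1/\mu)E_k$. By Eq.~\eqref{eq:coef}, this is
\begin{equation}\label{eq:delta}
\mu\delta_k\le(1-\mu)\frac{t_k}{s_{k-1}}E_k .
\end{equation}
Using $A_k=t_{k+1}(t_{k+1}-2s_k)$ and Lemma~\ref{lem:coef},
\[
\frac{m_kt_k}{s_{k-1}}=(\nu_k-1)\frac{s_k}{s_{k+1}},\qquad
\frac{mt_k}{s_{k-1}}=m(1+\nu_{k-1})\le(1-\tau)\nu_k\le\nu_k\frac{s_k}{s_{k+1}} .
\]
Hence $(m-m_k)t_k/s_{k-1}\le h_k-1$. It follows that $\mu(m-m_k)\delta_k\le(1-\mu)(h_k-1)E_k$, by Eq.~\eqref{eq:delta} if $m>m_k$ and trivially otherwise. Therefore $\delta_{k+1}\ge\mu m\delta_k+(1-\mu)E_k$, that is,
\[
E_{k+1}\le\mu\big((1+m)E_k-mE_{k-1}\big).
\]
For $\mu\ge\rho$, the characteristic roots $r,r'$ of Eq.~\eqref{eq:N} are real and positive. The differences $H_k=N_k-E_k$ satisfy
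\[
H_{k+1}-rH_k\ge r'(H_k-rH_{k-1}),\qquad H_0=0,\qquad H_1=(h_0-1)(1-\mu)>0 .
\]
By induction $H_k>rH_{k-1}\ge0$ for all $k\ge1$. Positivity of $E_k$ is part of Lemma~\ref{lem:ref}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cheb}}
\begin{proof}
The map $q\mapsto q^2/(1+q-q^2)$ increases from $0$ to $1$ on $[0,1]$, so $q$ is well defined, and $q>\sqrt{\gamma-1}$. On $[\rho_0,1]$, the value $x=r_C(\mu)$ increases from $\sqrt{\gamma-1}$ to $1$. It satisfies
\begin{equation}\label{eq:mux}
\mu=\frac{x^2+\gamma-1}{\gamma x}=\frac{(1+q-q^2)x^2+q^2}{(1+q)x}.
\end{equation}
Consequently
\[
(1-\mu)-(1-x)^2=\frac{(1-x)(x-q)\big((1+q)x+q\big)}{(1+q)x}.
\]
The value $x=q$ is therefore taken at $\mu=1-(1-q)^2=\rho$, and so $\rho>\rho_0$.

If $\mu\in[\rho_0,\rho)$, then $x<q$ and the identity gives $x<1-\sqrt{1-\mu}$. Part (b) follows from Proposition~\ref{prop:lower}.

If $\mu\in[\rho,1)$, then $x\in[q,1)$. Insert $\tau=1-q$ and Eq.~\eqref{eq:mux} into Eq.~\eqref{eq:phi}:
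\[
\phi_\mu(x)=x^2+qx-\mu\,\frac{(2+q)x-q^2}{2-q}=\frac{q(1-x)(x-q)\big((2-q^2)x-q^2\big)}{(2-q)(1+q)x}.
\]
This is nonnegative, and positive if $x>q$. By Eq.~\eqref{eq:roots}, $x\ge q>r_-$. Hence $x\ge r_E(\mu)$, strictly if $\mu>\rho$. Theorem~\ref{thm:rate} completes part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agd}}
\begin{proof}
Let $0<r'\le r$ be the roots of $x^2-\mu(1+m)x+\mu m$. This polynomial is positive and increasing at $x=\mu$, so $r<\mu$. Since $4rr'/(r+r')=2(1-\tau)$, the condition in (a) is equivalent to
\begin{equation}\label{eq:cond}
r(1+r)\ge r'(3-r).
\end{equation}
By Eq.~\eqref{eq:agd},
\begin{equation}\label{eq:gagd}
-\mu g_k=x_k-(r+r')x_{k-1}+rr'x_{k-2}.
\end{equation}

\noindent{\it Part (a).} Put $U=r(1+r)/2-r'$. Eq.~\eqref{eq:cond} gives $r'<r$ and $U\ge r'(1-r)/2>0$. Hence $r'':=rr'(1-r)/(2U)$ lies in $(0,r]$. Let $X_k=x_k-r'x_{k-1}$ and $v_k=x_k-rx_{k-1}$. Then
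\begin{gather*}
-\mu g_k=X_k-rX_{k-1}=v_k-r'v_{k-1},\\
(r-r')(x_k-r^2x_{k-1})=r(1-r)X_k+(r^2-r')v_k .
\end{gather*}
For $k\ge2$, Lemma~\ref{lem:interp} gives $G_k-r^2G_{k-1}\le\ip{g_k}{x_k-r^2x_{k-1}}$. We also have
\[
2\ip{X_k-rX_{k-1}}{X_k}=\|X_k\|^2-r^2\|X_{k-1}\|^2+\|v_k-r'v_{k-1}\|^2 .
\]
Combining these,
\begin{multline*}
\mu(r-r')(G_k-r^2G_{k-1})+\frac{r(1-r)}2\big(\|X_k\|^2-r^2\|X_{k-1}\|^2\big)\\
\le-U\ip{v_k-r'v_{k-1}}{v_k-r''v_{k-1}} .
\end{multline*}
With $\chi=(r'+r'')/(2r)\in(0,1)$, the last inner product equals
\[
(1-\chi)\big(\|v_k\|^2-r^2\|v_{k-1}\|^2\big)+\chi\|v_k-rv_{k-1}\|^2+(r-r')(r-r'')\|v_{k-1}\|^2 .
\]
Thus $V_k\le r^2V_{k-1}$ for $k\ge2$, where
\[
V_k=\mu(r-r')G_k+\frac{r(1-r)}2\|X_k\|^2+U(1-\chi)\|v_k\|^2
\]
is a sum of nonnegative terms. Since $\|x_1\|\le\|x_0\|$ and $G_1\le\ip{g_1}{x_1}\le\|x_0\|^2$, we have $V_1=O(\|x_0\|^2)$. So $\|X_k\|=O(r^k\|x_0\|)$. As $x_k=r'x_{k-1}+X_k$ and $r'<r$, the same bound holds for $\|x_k\|$. All constants depend only on $\mu$ and $\rho$.

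\medskip\noindent{\it Part (b).} Identify $\mathbb R^2$ with $\mathbb C$. We realize the trajectory $x_k=\zeta^k$, $k\ge0$, with $\zeta=\tilde re^{i\omega}$ and $r<\tilde r<1$. By Eq.~\eqref{eq:gagd} and $x_{-1}=x_0$, it requires
\[
g_1=1-\zeta/\mu,\qquad \mu g_k=J\zeta^k\quad(k\ge2),\qquad J=-(1-r/\zeta)(1-r'/\zeta).
\]
Set $G_k=c|\zeta|^{2k}/\mu$ with $c>0$. It is enough to arrange that
\begin{equation}\label{eq:need}
G_l\ge G_k+\ip{g_k}{x_l-x_k}\qquad\text{for all }k,l\ge1 .
\end{equation}
Indeed, $\Gamma(x)=\max\{0,\sup_k[G_k+\ip{g_k}{x-x_k}]\}$ is then a finite convex function with $\Gamma(x_k)=G_k$ and $g_k\in\partial\Gamma(x_k)$. By continuity, $\Gamma(0)=0=\min\Gamma$. The conjugate $\psi$ of $\Gamma+\|\cdot\|^2/(2\mu)$ is convex and $\mu$-smooth, with $\nabla\psi(0)=0$ and $\nabla\psi(g_k+x_k/\mu)=x_k$. So AGD on $f=\frac12\|\cdot\|^2-\psi\in\F_\mu$ follows the trajectory.

For $k\ge2$, Eq.~\eqref{eq:need} follows if
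\[
S_j:=c\big(|\zeta|^{2j}-1\big)-\mathrm{Re}\big(\overline J(\zeta^j-1)\big)\ge0\qquad\text{for all integers }j\ne0 .
\]
First take $\tilde r=r$. With $J_1=1-r'/r\ge0$ and $J_2=(3r'/r-1)/2$,
\[
\mathrm{Re}\,J=J_2\omega^2+O(\omega^4),\qquad \mathrm{Im}\,J=-J_1\omega+O(\omega^3).
\]
Let $J_3=J_1r/(1-r)$. The failure of Eq.~\eqref{eq:cond} says exactly that $J_2>J_3$. Choose $c=\omega^2(J_2+J_3)/2$. Since $(1+|j|^3)r^j=O(1+r^{2j})$ on $\mathbb Z$, we get, uniformly in $j$,
\[
\frac{S_j}{\omega^2}=\frac{J_2-J_3}2(r^j-1)^2+r^j\big[J_3(r^j-1)+J_1j\big]+O\big(\omega^2(1+r^{2j})\big).
\]
The square bracket is convex in $j$ and vanishes at $j=-1$ and $j=0$, so it is nonnegative at every integer. Also $(r^j-1)^2\ge\frac12(1-r)^2(1+r^{2j})$ for $j\ne0$. For every small $\omega>0$ we therefore have
\[
\inf_{j\ne0}\frac{S_j}{1+|\zeta|^{2j}}>0 .
\]
For fixed $c$, these quotients are continuous in $\zeta$ and converge as $j\to\pm\infty$, locally uniformly on $0<|\zeta|<1$. They are thus equicontinuous, and the infimum stays positive when $\tilde r$ is increased slightly.

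It remains to check $k=1$ and $l\ge2$. As $\omega\to0$ and $\tilde r\to r$, we have $G_1\to0$ and, uniformly in $l$,
\[
\ip{g_1}{x_l-x_1}\to(1-r/\mu)(r^l-r)\le-(1-r/\mu)\,r(1-r)<0 .
\]
Since $G_l\ge0$, Eq.~\eqref{eq:need} holds in this case too, once $\omega$ and then $\tilde r-r>0$ are small enough.
\end{proof}

\end{document}
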